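# CONVERGENCE AND ESCAPE IN WEIGHTED NON-NEGATIVE MATRIX FACTORIZATION WITH A FEATURE MAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oliver and Vasylkevych proposed a regularized iteration for the weighted non-negative approximation $V\approx CWH$ and showed that its limit is stationary, provided a limit exists. We show that one threshold in their rule needs a safeguard, without which the iteration can cycle. We then analyze the safeguarded iteration for arbitrary non-negative data, weights, feature maps, and initial values, with no boundedness assumption. A scaled stationarity residual always tends to zero at a power rate and obeys a uniform complexity bound. The factors either converge to a stationary point along a path of finite length or escape to infinity at a power rate. They converge if and only if the completed matrix $CWH$ stays bounded. Finally, we determine exactly for which observation graphs escape is impossible.

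## 1. Introduction

In non-negative matrix factorization (NMF) with factorizable feature matrix, or FFNMF, one is given non-negative matrices $V$ and $C$ and looks for non-negative factors $W$ and $H$ of inner dimension $k$ such that

$$V\approx CWH. \tag{1}$$

The quality of the fit is measured by

$$F(W,H)=\tfrac12\sum_{i,j}M_{ij}\,(V-CWH)_{ij}^2, \tag{2}$$

where $M$ is a non-negative weight matrix. Zero weights represent missing observations, as in collaborative filtering [16]. Classical NMF is the case of $C=I$ and unit weights.

Oliver and Vasylkevych [14] regularized the multiplicative updates of Lee and Seung [11] so that they can handle zeros in the weights, the data, and the iterates. Their main results, Theorems 6 and 7 of [14], assert that the cost does not increase, that the fixed points are the stationary points of $F$, and that a convergent sequence of updates has a stationary limit. They leave open whether the sequence converges, and what happens if it does not.

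More is known for related schemes. Lin [12] proved that the limit points of a modified update for classical NMF are stationary. Takahashi and Hibi [15] obtained subsequential convergence when the factors are kept above a positive floor, a device also used in the recent general framework of Hood and Schein [10]. Zhao and Tan [17] proved convergence to the stationary set after adding coercive penalties. Lyu [13] gave complexity bounds for a block descent method on compact constraint sets. Closest to our convergence statement is the theorem of Chen and So [4] that, for a large class of costs, bounded entropic Bregman gradient sequences started in the interior converge to a critical point.

All of these results concern bounded sequences or their limit points. With missing data, however, the infimum of (2) need not be attained, as observed by Gillis and Glineur [9], and a descent sequence may have no limit point at all. To our knowledge, no earlier analysis of multiplicative-type NMF updates covers this situation.

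Our contribution has three parts. First, we show that the rule printed in [14] can increase the cost and cycle forever, and we isolate the inequality which its threshold has to satisfy. Second, under this inequality, we remove the convergence hypothesis from the main theorem of [14]. Every sequence of updates is asymptotically stationary, with explicit complexity, and either converges or escapes at a power rate. Third, we identify when escape occurs. It requires that the predictions for unobserved entries blow up. It is excluded for all problems with a given observation graph precisely when every component of that graph is complete bipartite. In particular, the updates always converge when the weights are positive, whatever the feature map and the initial zeros.

Section 2 describes the algorithm and the cycling example. Section 3 contains estimates for the block updates, and Section 4 two gradient inequalities. The main theorems are proved in Section 5 and applied to patterns of missing data in Section 6. We close with remarks on what remains open.

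## 2. A safeguarded algorithm for weighted FFNMF

Let $M,V$ be of size $m\times n$ and let $C,W,H$ be of sizes $m\times l$, $l\times k$, $k\times n$. As in [14], $\odot$ and $\sqrt{\ \cdot\ }$ act element-wise, $\mathbb 1$ is a matrix of ones, and $\Sigma(\cdot)$ is the sum of all entries. Norms and inner products are those of Frobenius, and inequalities between matrices hold element-wise.

We regard $x=(W,H)$ as a point of $\Omega=\mathbb R^N_+$, where $N=k(l+n)$, with coordinates $x_\alpha$. Put

$$\Phi(x)=\sqrt M\odot CWH,\qquad Y=\sqrt M\odot V,$$

so that $F=\frac12\|\Phi-Y\|^2$, and set

$$a_\alpha=\langle\partial_\alpha\Phi,\Phi\rangle,\qquad b_\alpha=\langle\partial_\alpha\Phi,Y\rangle,\qquad g_\alpha=\partial_\alpha F=a_\alpha-b_\alpha. \tag{3}$$

The $a_\alpha$ are the entries of $A_W=C^T(M\odot CWH)H^T$ and $A_H=W^TC^T(M\odot CWH)$. The $b_\alpha$ are obtained on replacing $CWH$ by $V$. A point $x\in\Omega$ is *stationary* if $g\ge0$ and $x\odot g=0$.

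Fix $\varepsilon>0$ and $x^0\in\Omega$. The step from $x^t$ to $x^{t+1}$ changes $W$ when $t$ is even and $H$ when $t$ is odd. We call the coordinates of this block *active*, and write $L$ for the linear map which takes the active block to $\Phi$ while the other block is held fixed. Given a threshold $\delta=\delta_t>0$, the active coordinates are updated by

$$x_\alpha^{\rm new}=x_\alpha-\frac{\tilde x_\alpha\,g_\alpha}{a_\alpha+\varepsilon},\qquad 
\tilde x_\alpha=\begin{cases}\max\{x_\alpha,\delta\}&\text{if }g_\alpha<0,\\ x_\alpha&\text{otherwise.}\end{cases} \tag{4}$$

Rule (10) of [14] is (4) with

$$\delta=\frac{\varepsilon}{1+\Sigma(A)},\qquad A=A_W\text{ or }A_H,\text{ respectively.} \tag{5}$$

**Definition 1.** *The thresholds are admissible if there is $\delta_*>0$ such that, in every step,*

$$\delta_*\,(1+\Sigma(x))^{-3}\le\delta\le\varepsilon \tag{6a}$$

*and, on the active block,*

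$$L^*L(\tilde x-x)\le\varepsilon\mathbb 1. \tag{6b}$$

The threshold (5) satisfies (6a). Condition (6b) is the inequality used at the end of the proof of Proposition 4 in [14]. There, however, the letter $A$ denotes the matrix $L^*L$, whereas in (5) it denotes the vector $L^*Lx$. Reading (5) with $A=L^*L$ gives

$$\delta=\frac{\varepsilon}{1+\|L\mathbb 1\|^2}. \tag{7}$$

This choice is admissible, because $0\le\tilde x-x\le\delta\mathbb 1$, every entry of $L^*L\mathbb 1$ is at most $\|L\mathbb 1\|^2$, and $\|L\mathbb 1\|^2$ is quadratic in $x$. It is also admissible to keep (5) whenever it satisfies (6b) and to use (7) otherwise. Some safeguard is necessary, even for positive data.

**Proposition 2.** *Let $\varepsilon>0$, $C=I$, and $k=1$. There are positive $3\times3$ matrices $M,V$ and a positive $x^0$ for which the sequence generated by (4) and (5) is periodic, contains no stationary point, and increases $F$ in every update of $H$.*

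*Proof.* First consider the auxiliary problem defined by

$$\hat M=\begin{pmatrix}8&1&90\\1&8&90\\22&22&1\end{pmatrix},\qquad \hat M\odot\hat V=\begin{pmatrix}27&1&78\\1&27&78\\1&1&217\end{pmatrix}.$$

Apply (4) with regularization parameter $6$, threshold $113$ for $\hat W$, and threshold $122$ for $\hat H$. At $\hat W=(2,1,1)^T$ and $\hat H=(3,1,1)$, the first block has

$$\hat a=(326,107,221),\qquad\hat b=(160,108,221),$$

so that $\hat W^{\rm new}=(1,2,1)^T$. The second block then has

$$\hat a=(102,55,451),\qquad\hat b=(30,56,451),$$

so that $\hat H^{\rm new}=(1,3,1)$. The cost falls by $32$ in the first step and rises by $32$ in the second. The data are invariant under exchanging the indices $1$ and $2$ in rows and columns simultaneously, so the sequence has period four. At each of its points, some partial derivative is negative.

We now rescale so that these thresholds are the ones given by (5). For $u,p,q>0$, let $S_1=\operatorname{diag}(u,u,u/p)$ and $S_2=\operatorname{diag}(u,u,u/q)$, and put

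$$W=S_1\hat W,\quad H=\hat HS_2,\quad V=S_1\hat VS_2,\quad M=\tfrac{\varepsilon u}{6}\,S_1^{-2}\hat MS_2^{-2}.$$

Then $F=\frac{\varepsilon u}6\hat F$. In the first two coordinates of either block, $a=\frac\varepsilon6\hat a$ and $b=\frac\varepsilon6\hat b$. The third coordinate has zero derivative whenever it is active. Hence the cycle persists with parameter $\varepsilon$ and thresholds $113u$ and $122u$. These agree with (5) if

$$113u=\frac6{6/\varepsilon+433+221p},\qquad122u=\frac6{6/\varepsilon+157+451q}.$$

For small $u$, both equations have positive solutions $p,q$. □

From now on, the thresholds are assumed to be admissible.

## 3. Estimates for the block updates

In this section, $X\lesssim Z$ means $X\le KZ$, where $K$ depends only on the dimensions, on $\varepsilon$ and $\delta_*$, and on an upper bound for the entries of $C,M,V,x^0$. Define

$$\lambda=(1+\Sigma(x))^{1/2},\qquad\omega_\alpha=1+\|\partial_\alpha\Phi\|,\qquad\Gamma^2=\sum_\alpha\frac{x_\alpha\,g_\alpha^2}{\omega_\alpha}. \tag{8}$$

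An index $t$ indicates evaluation at $x^t$. We measure the step $\Delta=x^{t+1}-x^t$ by

$$d_t^2=\sum_{\alpha\text{ active}}\frac{\tilde x_\alpha\,g_\alpha^2}{a_\alpha+\varepsilon}=\sum_{\alpha\text{ active}}\frac{(a_\alpha+\varepsilon)\,\Delta_\alpha^2}{\tilde x_\alpha}. \tag{9}$$

Coordinates with $\tilde x_\alpha=0$ do not move and are omitted from such sums. The first lemma is the majorization argument of [11, 12, 14] in quantitative form.

**Lemma 3.** *The updates remain in $\Omega$. With $|\Delta|$ taken element-wise,*

$$\|L\Delta\|\le\big\|L|\Delta|\big\|\le d_t,\qquad F_t-F_{t+1}\ge\tfrac12d_t^2. \tag{10}$$

*Proof.* An active coordinate with $g_\alpha<0$ increases. Any other active coordinate is multiplied by $(b_\alpha+\varepsilon)/(a_\alpha+\varepsilon)>0$.

The matrix $Q=L^*L$ is symmetric with non-negative entries, and $Q\tilde x\le a+\varepsilon\mathbb 1$ by (6b). Since $2|\Delta_\alpha\Delta_\beta|\le\Delta_\alpha^2\tilde x_\beta/\tilde x_\alpha+\Delta_\beta^2\tilde x_\alpha/\tilde x_\beta$, we have

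$$\|L\Delta\|^2\le\big\|L|\Delta|\big\|^2\le\sum_\alpha\frac{(Q\tilde x)_\alpha\,\Delta_\alpha^2}{\tilde x_\alpha}\le d_t^2.$$

Finally, $F_{t+1}-F_t=\langle g,\Delta\rangle+\frac12\|L\Delta\|^2$ and $\langle g,\Delta\rangle=-d_t^2$. □

Thus $F_t$ decreases to a limit $F_\infty$, and $\sum_td_t^2\lesssim1$ and $\|\Phi(x^t)\|\lesssim1$. As $0\le x_\alpha\partial_\alpha\Phi\le\Phi$, it follows that, along the sequence,

$$a_\alpha+\varepsilon\lesssim\omega_\alpha,\qquad|g_\alpha|\lesssim\omega_\alpha,\qquad\omega_\alpha\lesssim\lambda^2,\qquad\sum_\alpha x_\alpha\omega_\alpha\lesssim\lambda^2. \tag{11}$$

The constants in the next lemma do not deteriorate when the factors become large.

**Lemma 4.** *For all $t$ and $\alpha$,*

$$|\lambda_{t+1}-\lambda_t|\lesssim d_t, \tag{12a}$$

$$\left|\frac{g_\alpha^{t+1}}{\omega_\alpha^{t+1}}-\frac{g_\alpha^t}{\omega_\alpha^t}\right|\lesssim d_t, \tag{12b}$$

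$$\Gamma_t\lesssim d_t+d_{t+1}. \tag{12c}$$

*Proof.* By (9) and $\delta\le\varepsilon$, we have $|\Delta_\alpha|\lesssim(1+x_\alpha)^{1/2}d_t$. Since $|\lambda_{t+1}-\lambda_t|\le\Sigma(|\Delta|)/\lambda_t$, this gives (12a).

Let $Z_\beta=\partial_\beta\Phi(x^{t+1})-\partial_\beta\Phi(x^t)$, which vanishes for active $\beta$. For inactive $\beta$, bilinearity gives $\partial_\beta\Phi=\sum_{\alpha\text{ active}}x_\alpha T_{\alpha\beta}$ with constant matrices $T_{\alpha\beta}\ge0$. Therefore

$$\|Z_\beta\|\lesssim d_t\sum_{\alpha\text{ active}}(1+x_\alpha)\|T_{\alpha\beta}\|\lesssim\omega_\beta^t\,d_t,\qquad x_\beta|Z_\beta|\le L|\Delta|.$$

We insert these bounds and (10) into the identity

$$g_\beta^{t+1}-g_\beta^t=\langle Z_\beta,\Phi(x^{t+1})-Y\rangle+\langle\partial_\beta\Phi(x^t),L\Delta\rangle.$$

This yields, for every $\beta$,

$$|\omega_\beta^{t+1}-\omega_\beta^t|+|g_\beta^{t+1}-g_\beta^t|\lesssim\omega_\beta^t\,d_t,\qquad x_\beta^t\,|g_\beta^{t+1}-g_\beta^t|\lesssim d_t. \tag{13}$$

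The first of these bounds and $|g_\beta^{t+1}|\lesssim\omega_\beta^{t+1}$ imply (12b).

By (9) and (11), the active coordinates contribute $\lesssim d_t^2$ to $\Gamma_t^2$. An inactive coordinate $\beta$ keeps its value and is active in the next step. Since $\omega_\beta^{t+1}\lesssim\omega_\beta^t$,

$$\frac{x_\beta\,(g_\beta^t)^2}{\omega_\beta^t}\lesssim\frac{x_\beta\,(g_\beta^{t+1})^2}{\omega_\beta^{t+1}}+\frac{x_\beta\,(g_\beta^{t+1}-g_\beta^t)^2}{\omega_\beta^t}\lesssim d_{t+1}^2+d_t^2,$$

where the last term is estimated by multiplying the two bounds in (13). This proves (12c). □

From (12a), $\lambda\ge1$, and the Cauchy–Schwarz inequality,

$$\lambda_t\lesssim\lambda_{t+1}\lesssim\lambda_t,\qquad\lambda_t^2\lesssim t+1. \tag{14}$$

We measure stationarity by

$$\rho(x)=\max_\alpha\big|\min\{\omega_\alpha x_\alpha,\ g_\alpha/\omega_\alpha\}\big|. \tag{15}$$

Since $\omega_\alpha=1+(\partial_\alpha^2F)^{1/2}$, this is the usual residual $\max_\alpha|\min\{x_\alpha,g_\alpha\}|$ with a diagonal Hessian scaling, and the two are comparable on bounded sets. The function $\rho$ is continuous and vanishes exactly at the stationary points. By (11), $\rho_t\lesssim1$.

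A small step does not imply a small residual, because a coordinate near zero moves slowly even if its derivative is negative. We therefore look at a window of consecutive steps, during which such a coordinate grows geometrically.

**Proposition 5.** *There is a constant $K\lesssim1$ with the following property. Let $T\ge1$, $0<\eta\le1$, and*

$$\tau=\Big\lceil\frac K\eta\log\frac{T+1}\eta\Big\rceil.$$

*If $t<T$ and $\rho_t\ge\eta$, then $F_t-F_{t+\tau}\gtrsim\eta^2/\tau$.*

*Proof.* Put $u=(T+1)/\eta\ge2$ and take $K$ so large that $\tau\ge4/\eta$. Let $\alpha$ attain the maximum in (15) at $x^t$. If $g_\alpha^t\ge0$, both arguments of the minimum are at least $\eta$. Then (12c) and (10) give

$$\eta^2/\tau\le\eta^3\le\Gamma_t^2\lesssim F_t-F_{t+2}\le F_t-F_{t+\tau}.$$

Otherwise, $g_\alpha^t/\omega_\alpha^t\le-\eta$. Suppose that $g_\alpha^s/\omega_\alpha^s\le-\eta/2$ for all $t\le s<t+\tau$. By (4) and (11), there is $0<c\le1$, with $c\gtrsim1$, such that

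$$x_\alpha^{s+1}\ge x_\alpha^s+c\eta\max\{x_\alpha^s,\delta_s\}$$

whenever $\alpha$ is active in this window. The first such step has $s\le T$, where $\delta_s\gtrsim(T+1)^{-3}$ by (6a) and (14). At least $\tau/2-2$ further active steps follow. Hence

$$x_\alpha^{t+\tau}\gtrsim u^{-3}(1+c\eta)^{\tau/2}\ge u^{cK/4-3}.$$

On the other hand, (14) gives $x_\alpha^{t+\tau}\lesssim T+\tau\lesssim Ku^2$. The implied constants do not depend on $K$. For sufficiently large $K$, the two bounds are therefore incompatible for every $u\ge2$.

Consequently, $g_\alpha/\omega_\alpha$ changes by at least $\eta/2$ within the window. By (12b) and (10),

$$\eta\lesssim\sum_{s=t}^{t+\tau-1}d_s\le\big(2\tau\,(F_t-F_{t+\tau})\big)^{1/2}.\qquad\square$$

## 4. Gradient inequalities on the admissible region

We use the following standard facts from semialgebraic geometry [3]. A polynomial has finitely many critical values. A semialgebraic family of non-empty sets $S_s$, $0<s<1$, admits a semialgebraic selection $x(s)\in S_s$. Finally, for small $s>0$, a semialgebraic function $f(s)$ either vanishes identically or has a convergent Puiseux expansion $f(s)=cs^q(1+o(1))$ with $c\ne0$. In the latter case, $sf'(s)/f(s)\to q$, and we call $q$ the *order* of $f$.

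We also use the theorem of D'Acunto and Kurdyka [7] that a polynomial of degree $d\ge2$ in $N$ variables satisfies the local Łojasiewicz gradient inequality with exponent $1-1/(d(3d-3)^{N-1})$. Set

$$R=8\cdot21^{N-1},\qquad\theta=1-1/R.$$

Then, for every polynomial $P$ on $\mathbb R^N$ of degree at most $8$ and every $u_0$, there is a constant $K$ such that

$$|P(u)-P(u_0)|^\theta\le K\|\nabla P(u)\|\qquad\text{for $u$ near }u_0. \tag{16}$$

Define

$$\sigma(x)=\sum_\alpha|x_\alpha g_\alpha|,\qquad G(x)^2=\sum_\alpha x_\alpha g_\alpha^2.$$

The quantity $\sigma$ is the complementarity gap, and $G$ is the scaled gradient norm used in [4]. The next lemma is proved by standard methods. Its first inequality is a coordinate-wise form of the Bochnak–Łojasiewicz inequality. Related inequalities at infinity appear in [6, 8].

**Lemma 6.** *Let $F_*\in\mathbb R$ and $e=F-F_*$. There are $\eta,c,p>0$ such that every $x\in\Omega$ with $0<e(x)\le\eta$ satisfies*

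$$\sigma(x)\ge c\,e(x), \tag{17a}$$

$$\lambda(x)^p\,G(x)\ge c\,e(x)^\theta. \tag{17b}$$

*Proof.* If (17a) fails for all $c$ and $\eta$, there is a semialgebraic curve $x(s)\in\Omega$ along which $0<e\le s$ and $\sigma<se$. The order of $e$ is at least one. For small $s$, each coordinate satisfies $|sx_\alpha'|\le Kx_\alpha$ with some constant $K$. Thus

$$\left|\frac se\,\frac{de}{ds}\right|\le\frac{K\sigma}e\le Ks\to0,$$

a contradiction.

For (17b), consider $P(u)=F(u\odot u)$, for which $\|\nabla P(u)\|=2G(u\odot u)$. Choose $\eta$ so that $P$ has no critical value in $(F_*,F_*+\eta]$. For $r\ge1$, let

$$\psi(r)=\min\Big\{1,\ \inf\big\{G(x)/e(x)^\theta:\ x\in\Omega,\ \lambda(x)\le r,\ 0<e(x)\le\eta\big\}\Big\}.$$

If $\psi(r)=0$, the square roots of a minimizing sequence accumulate at a critical point of $P$. Its value must be $F_*$, which contradicts (16). So $\psi$ is positive. It is also non-increasing and, as $\theta$ is rational, semialgebraic. Its Puiseux expansion in $1/r$ shows that $\psi(r)\ge cr^{-p}$ for some $c,p>0$. □

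## 5. Stationarity and convergence of the safeguarded updates

The theorems of this section hold for all non-negative $C,M,V$, every $x^0\in\Omega$, every $\varepsilon>0$, and all admissible thresholds. In the first one, the constants are uniform in the sense of Section 3. In particular, they do not depend on the smallest positive weight or initial entry.

**Theorem 7.** *For $T\ge1$ and $0<\eta\le1$,*

$$\#\{t<T:\rho_t\ge\eta\}\lesssim\eta^{-4}\log^2\frac{T+1}\eta. \tag{18}$$

*Consequently, $\min_{t<T}\rho_t\lesssim T^{-1/4}\log^{1/2}(T+1)$.*

*Proof.* We have $\sum_{t<T}(F_t-F_{t+\tau})\le\tau F_0$. By Proposition 5, each index counted in (18) contributes $\gtrsim\eta^2/\tau$ to this sum, which proves (18).

Now take $\eta=\min\{1,\min_{t<T}\rho_t\}$. Either $\eta<1/T$, or (18) gives $T\lesssim\eta^{-4}\log^2(T+1)$. Since $\rho_t\lesssim1$, the second claim follows. □

From here on, constants may depend on the problem and on the sequence of updates, and estimates are understood for large $t$ and $T$.

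**Theorem 8.** *There is $\kappa>0$ such that*

$$F_t-F_\infty\lesssim t^{-\kappa},\qquad\rho_t\lesssim t^{-\kappa},\qquad\frac1T\sum_{t=T}^{2T-1}\sigma_t^2\lesssim T^{-2\kappa}. \tag{19}$$

*Moreover, exactly one of the following holds.*

(i) *The sequence converges to a stationary point $x^\infty$, and*

$$\|x^t-x^\infty\|\le\sum_{s\ge t}\|x^{s+1}-x^s\|\lesssim t^{-1/(R-2)},\qquad F_t-F_\infty\lesssim t^{-R/(R-2)}.$$

(ii) *The sequence escapes to infinity, and $t^\kappa\lesssim\|x^t\|\lesssim t^{1-\kappa}$.*

*Proof.* Put $e_t=F_t-F_\infty$ and $D_t=d_t+d_{t+1}$. If some $e_t$ vanishes, the sequence is eventually constant by (10) and its limit is stationary by Proposition 5. All claims are then clear, so we assume that $e_t>0$ for all $t$.

We adapt the summation argument of Łojasiewicz, in the discrete form of [1, 2], keeping track of the size $\lambda_t$ of the factors. By (10), $D_t^2\le4(e_t-e_{t+2})$. Hence, for $\vartheta,r>0$,

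$$e_t^\vartheta\lesssim\lambda_t^rD_t\quad\Longrightarrow\quad\frac{D_t}{\lambda_t^r}\lesssim\frac{e_t-e_{t+2}}{e_t^\vartheta}\le\int_{e_{t+2}}^{e_t}\frac{ds}{s^\vartheta}. \tag{20}$$

Also, for $\nu>0$,

$$e_t-e_{t+2}\gtrsim e_t^{1+\nu}\quad\Longrightarrow\quad e_{t+2}^{-\nu}-e_t^{-\nu}\gtrsim1\quad\Longrightarrow\quad e_t\lesssim t^{-1/\nu}. \tag{21}$$

Finally, $\sigma\le(\sum_\alpha x_\alpha\omega_\alpha)^{1/2}\,\Gamma$ and $G\le(\max_\alpha\omega_\alpha)^{1/2}\,\Gamma$. So (11) and (12c) give

$$\sigma_t+G_t\lesssim\lambda_tD_t. \tag{22}$$

We first prove (19). By (17a) with $F_*=F_\infty$ and (22),

$$e_t\lesssim\lambda_tD_t. \tag{23}$$

Then (12a) and (20) imply

$$\log\frac{\lambda_{t+2}}{\lambda_t}\lesssim\frac{D_t}{\lambda_t}\lesssim\log\frac{e_t}{e_{t+2}}.$$

Summing separately over even and odd indices, we find $\lambda_t\lesssim e_t^{-K}$ for some $K>0$. Inserting this into (23) gives $e_t-e_{t+2}\gtrsim e_t^{2+2K}$. By (21), $e_t\lesssim t^{-\kappa_0}$ with $\kappa_0=1/(1+2K)<1$.

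It follows that $\sum_{t=T}^{2T-1}d_t\le(2Te_T)^{1/2}\lesssim T^{(1-\kappa_0)/2}$. Summing (12a) over dyadic intervals yields

$$\lambda_t^2\lesssim t^{1-\kappa_0}. \tag{24}$$

By (22) and (10), $\sum_{t=T}^{2T-1}\sigma_t^2\lesssim T^{1-\kappa_0}e_T\lesssim T^{1-2\kappa_0}$. Next, let $\eta=\min\{1,\rho_t\}$. Either $\eta<1/t$, or Proposition 5 with $T=t+1$ gives $\eta^3\lesssim e_t\log t$. This proves (19) for every $0<\kappa<\kappa_0/3$.

We turn to the alternative. By (17b) and (22), $e_t^\theta\lesssim\lambda_t^{p+1}D_t$. Together with (12a), (14), and (20), this gives

$$|\lambda_{t+2}^{-p}-\lambda_t^{-p}|\lesssim\frac{D_t}{\lambda_t^{p+1}}\lesssim e_t^{1-\theta}-e_{t+2}^{1-\theta}. \tag{25}$$

Thus $\lambda_t^{-p}$ converges along even and along odd indices. The two limits agree because $\lambda_{t+1}-\lambda_t\to0$.

If the limit is zero, summing (25) gives $\lambda_t^{-p}\lesssim e_t^{1-\theta}\lesssim t^{-\kappa_0(1-\theta)}$. With (24), this is (ii), after decreasing $\kappa$ if necessary.

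If the limit is positive, the sequence is bounded. Then $\|x^{t+1}-x^t\|\lesssim d_t$, and (25) gives

$$\sum_{s\ge t}\|x^{s+1}-x^s\|\lesssim e_t^{1-\theta}.$$

So the sequence converges, and its limit is stationary because $\rho_t\to0$. Moreover, $e_t-e_{t+2}\gtrsim D_t^2\gtrsim e_t^{2\theta}$. The rates in (i) now follow from (21) with $\nu=2\theta-1=(R-2)/R$. □

The cost is unchanged if a column of $W$ is enlarged and the matching row of $H$ is shrunk by the same factor. Its sublevel sets are therefore never bounded. We show next that such rescaling alone cannot cause escape.

The *observation graph* $E$ is the bipartite graph whose vertices are the row indices $i$ of $W$ and the column indices $j$ of $H$, with an edge $(i,j)$ when $(C^TM)_{ij}>0$. The map $\Phi$ depends only on the products $W_{ir}H_{rj}$ along edges. For $C=I$, the edges are the observed entries of $V$.

**Theorem 9.** *The following are equivalent.*

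(a) *The sequence $x^t$ converges to a stationary point.*

(b) *The matrices $CW^tH^t$ are bounded.*

(c) *The products $W^t_{ir}H^t_{rj}$ are bounded for all $r$ and all $i,j$ in the same connected component of $E$.*

*Proof.* Clearly, (a) implies (b). If $i$ and $j$ lie in the same component, then $i$ has an edge, so the $i$th column of $C$ is non-zero. By non-negativity, (b) then implies (c).

Assume (c). As before, we may suppose that $e_t>0$ for all $t$. Fix $x=x^t$. For each $r$ and each component of $E$, with row set $I$ and column set $J$, let

$$w=\sum_{i\in I}W_{ir},\qquad h=\sum_{j\in J}H_{rj}.$$

Put $\mu_\alpha=(1+h)/(1+w)$ for the coordinates in the first sum and $\mu_\alpha=(1+w)/(1+h)$ for those in the second. Let $y=\mu\odot x$. This rescaling preserves the products along edges, so $F(y)=F(x)$ and $g_\alpha(y)=g_\alpha(x)/\mu_\alpha$. Moreover, $y_\alpha\le1+wh$, which by (c) is bounded independently of $t$.

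For a coordinate in the first sum, $\partial_\alpha\Phi$ involves only the $H_{rj}$ with $j\in J$. Hence $\omega_\alpha\lesssim1+h$, and $\omega_\alpha/\mu_\alpha\lesssim1+w\le\lambda_t^2$. By symmetry, the bound $\omega_\alpha/\mu_\alpha\lesssim\lambda_t^2$ also holds for the second sum. Therefore

$$G(y)^2=\sum_\alpha\frac{x_\alpha\,g_\alpha(x)^2}{\mu_\alpha}\lesssim\lambda_t^2\,\Gamma_t^2.$$

Applying (17b) at the bounded points $y$, we obtain

$$e_t^\theta\lesssim\lambda_tD_t. \tag{26}$$

Since $\theta<1$, (20) shows that $\sum_tD_t/\lambda_t<\infty$. By (12a), $\log\lambda_t$ is bounded, and Theorem 8 gives (a). □

## 6. Patterns of missing data

Our examples of escape rest on the following consequence of Theorem 8.

**Lemma 10.** *There is $\eta>0$ such that $F(x^0)<\inf_\Omega F+\eta$ implies $F_\infty=\inf_\Omega F$. If the infimum is not attained, all these sequences escape, and their initial values include a non-empty open set of positive points.*

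*Proof.* Take $\eta$ from Lemma 6 with $F_*=\inf_\Omega F$. If $F_\infty>F_*$, then $\sigma_t\ge c(F_\infty-F_*)$ for all $t$, contrary to (19). A limit of the sequence would therefore be a minimizer. The last claim follows from the continuity of $F$. □

**Theorem 11.** *Let $E$ be a bipartite graph and $k\ge1$. The updates converge for all problems with observation graph $E$ and all initial values if and only if every connected component of $E$ is complete bipartite or a single vertex.*

*In particular, if $M$ is positive, alternative* (i) *of Theorem 8 holds for all non-negative $C$, $V$, and $x^0$.*

*Proof.* For an edge $(i,j)$, there is an index $\ell$ with $C_{\ell i}M_{\ell j}>0$, and

$$\sqrt{M_{\ell j}}\,C_{\ell i}W_{ir}H_{rj}\le\|\Phi\|.$$

So the products along edges are always bounded. If all components are complete bipartite or single vertices, this is condition (c) of Theorem 9. When $M$ is positive, each row vertex is either isolated or adjacent to every column vertex, so $E$ has this form.

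Conversely, suppose that some component contains a row vertex and a column vertex which are not adjacent. A shortest path between them begins with vertices $i,j,i',j'$ such that $(i,j')$ is not an edge. Let $C=I$, let $M$ be the indicator matrix of $E$, and let $V_{ij}=V_{i'j'}=1$, with all other entries zero.

First let $k=1$. The following construction extends the $2\times2$ example of [9]. Take $W_i=H_{j'}=s$ and $W_{i'}=H_j=1/s$, with all other coordinates zero. Then $F=\frac12s^{-4}$, so $\inf F=0$. The infimum is not attained, since $W_iH_j=W_{i'}H_{j'}=1$ forces $W_{i'}H_j>0$. Lemma 10 now provides escaping sequences.

For $k>1$, append zero columns to $W^0$ and zero rows to $H^0$. They have zero derivative and remain zero, while the other coordinates follow admissible updates for the rank-one problem. □

This construction uses zeros in the data. For positive data, the answer depends on the rank.

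**Theorem 12.** *Let $C=I$.*

(a) *If $k=1$ and $V_{ij}>0$ whenever $M_{ij}>0$, the updates converge to a stationary point for every observation graph and every initial value.*

(b) *Let $k=2$, and let $M$ be the $3\times3$ matrix with $M_{11}=0$ and all other entries one. There is a non-empty open set of positive matrices $V$, for each of which the updates escape from a non-empty open set of positive initial values.*

*Proof.* (a) Let $e=F-F_\infty$ and $\theta'=(1+\theta)/2$. We claim that $\sigma\ge e^{\theta'}$ wherever $e$ is positive and sufficiently small. By (22), this gives (26) with $\theta'$ in place of $\theta$, and convergence follows as in the proof of Theorem 9.

If the claim fails, there is a semialgebraic curve $x(s)\in\Omega$ with $0<e\le s$ and $\sigma<e^{\theta'}$. Let $q_\alpha$ be the order of $x_\alpha(s)$, and put $q_\alpha=0$ if this coordinate vanishes identically. We write $q_i$ and $q_j'$ for the values belonging to $W_i$ and $H_j$. In the rest of this argument, estimates refer to $s\to0$.

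The products $z_{ij}=W_iH_j$ along edges are bounded. Call an edge *vanishing* if $z_{ij}\to0$. We have

$$\sum_\alpha q_\alpha x_\alpha g_\alpha=\sum_{(i,j)\in E}(q_i+q_j')\,M_{ij}\,z_{ij}\,(z_{ij}-V_{ij}).$$

A non-vanishing edge has $q_i+q_j'=0$. A vanishing edge has either $z_{ij}\equiv0$, or $q_i+q_j'>0$ and $z_{ij}-V_{ij}\to-V_{ij}<0$. The non-zero terms on the right thus all have the same sign, and

$$\sum_{(i,j)\text{ vanishing}}z_{ij}\lesssim\sigma. \tag{27}$$

Let $\tilde F$ be the polynomial obtained from $F$ by replacing $W_iH_j$ with zero on the vanishing edges. Along the curve, $F\le\tilde F$ for small $s$, and $\tilde F\to F_\infty$. By (27), $\|x\odot\nabla\tilde F(x)\|\lesssim\sigma$.

The rescaled curve $y_\alpha=s^{-q_\alpha}x_\alpha$ converges, and every coordinate on which $\tilde F$ depends has a positive limit. The rescaling preserves the products along non-vanishing edges, hence also $\tilde F$ and $x\odot\nabla\tilde F$. Applying (16) at $\lim y$ gives

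$$e^\theta\le(\tilde F(y)-F_\infty)^\theta\lesssim\|\nabla\tilde F(y)\|\lesssim\|y\odot\nabla\tilde F(y)\|\lesssim\sigma<e^{\theta'}.$$

This is impossible as $e\to0$.

(b) Write a $3\times3$ matrix as $\left(\begin{smallmatrix}\xi&u^T\\v&P\end{smallmatrix}\right)$, with observed part $Z=(u,v,P)\in\mathbb R^8$. Its determinant is

$$\xi\det P-u^T\operatorname{adj}(P)\,v.$$

Let $Z_0$ be given by $u=v=(2,1)^T$ and $P=\mathbb 1$. On a small open ball $U$ of radius $r$ about $Z_0$, all entries are positive and $u^T\operatorname{adj}(P)v>0$. Every non-negative matrix of rank at most two has a non-negative factorization with $k=2$ [5]. Hence $Z\in U$ is the observed part of some product $WH$ if and only if $\det P>0$.

Take any positive $V$ whose observed part $Z_V$ satisfies $\|Z_V-Z_0\|<r/2$ and $\det P<0$. These matrices form a non-empty open set. Since $Z_0$ is a limit of attainable points, a best approximation $Z$ would satisfy $\|Z-Z_V\|<r/2$ and thus lie in $U$. It would then be an interior point of the attainable set, which forces $Z=Z_V$. But $Z_V$ is not attainable. So $F$ has no minimizer, and Lemma 10 applies. □

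Finally, neither the exponent for the cost in (19) nor that in the upper bound of Theorem 8(ii) can be chosen independently of the dimension.

**Proposition 13.** *Let $n\ge2$, $k=1$, and $C=V=I_n$. Let $M_{ii}=M_{i+1,i}=1$, with all other weights zero. Then $\inf_\Omega F=0$, and every sequence with sufficiently small initial cost satisfies $F_\infty=0$ and*

$$F_t\gtrsim t^{-4/(n-1)},\qquad\max_{s\le t}\|x^s\|\gtrsim t^{1-4/(n-1)}.$$

*Proof.* Taking $W_i=s^{-i}$ and $H_i=s^i$ with $s\to\infty$ shows that the infimum is zero. As in the proof of Theorem 11, it is not attained. By Lemma 10, the sequence escapes and $F_\infty=0$. Therefore, along the sequence,

$$W_1H_n\prod_{i<n}W_{i+1}H_i=\prod_{i\le n}W_iH_i\to1.$$

Here $W_1H_n\le\lambda_t^4\lesssim t^2$ by (14), and $W_{i+1}H_i\le(2F_t)^{1/2}$. This gives the first bound.

By (23) and (10), $F_{s+2}^{-1}-F_s^{-1}\gtrsim\lambda_s^{-2}$. Summation yields $t/\max_{s\le t}\lambda_s^2\lesssim F_t^{-1}$, and the second bound follows. □

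## 7. Discussion

With an admissible threshold, the iteration of Oliver and Vasylkevych is asymptotically stationary for every weighted FFNMF problem. It needs no penalty, positive floor, renormalization, or positive initial value. Its factors converge unless the predictions for missing entries become unbounded, and Theorems 11 and 12 show that this exception cannot be removed. The asymptotic conclusions of Theorems 8 and 9 also hold for the original threshold (5) along any sequence which satisfies (6b) from some step on.

We make no claim that a limit is a local minimizer, or that the exponents in Theorem 7 and Theorem 8(i) are optimal. For escaping sequences, we have proved decay of the scaled residual $\rho$ along the whole sequence, but decay of the complementarity gap $\sigma$ only in the mean. Whether $\sigma_t\to0$, and whether the fitted values $\Phi(x^t)$ always converge, remain open.

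## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] H. Attouch and J. Bolte, *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features*, Math. Program., 116 (2009), pp. 5–16.

[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] H. Chen and A.M.-C. So, *On the iterate convergence of Bregman projected gradient method*, arXiv:2608.05035, 2026.

[5] J.E. Cohen and U.G. Rothblum, *Nonnegative ranks, decompositions, and factorizations of nonnegative matrices*, Linear Algebra Appl., 190 (1993), pp. 149–168.

[6] D. D'Acunto and V. Grandjean, *On gradient at infinity of semialgebraic functions*, Ann. Polon. Math., 87 (2005), pp. 39–49.

[7] D. D'Acunto and K. Kurdyka, *Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials*, Ann. Polon. Math., 87 (2005), pp. 51–61.

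[8] S.-T. Đinh, K. Kurdyka, and T.-S. Phạm, *Global mixed Łojasiewicz inequalities and asymptotic critical values*, Ann. Polon. Math., 123 (2019), pp. 259–266.

[9] N. Gillis and F. Glineur, *Low-rank matrix approximation with weights or missing data is NP-hard*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 1149–1165.

[10] J. Hood and A. Schein, *Near-universal multiplicative updates for nonnegative einsum factorization*, arXiv:2602.02759, 2026.

[11] D.D. Lee and H.S. Seung, *Algorithms for non-negative matrix factorization*, in Advances in Neural Information Processing Systems 13, MIT Press, Cambridge, MA, 2001, pp. 556–562.

[12] C.-J. Lin, *On the convergence of multiplicative update algorithms for nonnegative matrix factorization*, IEEE Trans. Neural Netw., 18 (2007), pp. 1589–1596.

[13] H. Lyu, *Convergence and complexity of block coordinate descent with diminishing radius for nonconvex optimization*, arXiv:2012.03503, 2020.

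[14] M. Oliver and S. Vasylkevych, *Non-negative matrix factorization with factorizable feature matrix*, preprint, 2013.

[15] N. Takahashi and R. Hibi, *Global convergence of modified multiplicative updates for nonnegative matrix factorization*, Comput. Optim. Appl., 57 (2014), pp. 417–440.

[16] S. Zhang, W. Wang, J. Ford, and F. Makedon, *Learning from incomplete ratings using non-negative matrix factorization*, in Proceedings of the 6th SIAM Conference on Data Mining, SIAM, 2006, pp. 549–553.

[17] R. Zhao and V.Y.F. Tan, *A unified convergence analysis of the multiplicative update algorithm for regularized nonnegative matrix factorization*, IEEE Trans. Signal Process., 66 (2018), pp. 129–138.
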